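# Joint affinity learning and segmentation for subspace clustering with low-rank gross errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the segmentation of data that are only close to a union of independent subspaces. Closeness is measured in rank. The shape interaction matrix, which is the closed-form solution of low rank subspace clustering (LRSC), may differ from a block-diagonal projector by an arbitrary matrix of rank $k$, plus noise. This covers outliers, corrupted coordinates, shared components and partially dependent subspaces. We show that a minimum balanced cut of this matrix can fail already for $k=1$. We then give a randomized polynomial-time algorithm that alternates between a relaxed segmentation and the affinity of reweighted data.

Suppose there are $N$ points, of total rank $r$, in $n$ balanced groups. For integer data with entries bounded by $B$, the algorithm finds an almost equally balanced segmentation whose error has rank $O(\sqrt{kr\log(2n)\log(2NB)})$. For real data it reaches spectral accuracy $\eta$ with an error of rank $O(\min\{\sqrt{kr\log(2n)\log(1/\eta)},\,k\log^3(N/\eta)\})$, provided the noise in the shape interaction matrix has squared Frobenius norm $O(k\eta^4)$. No randomness, incoherence or angle condition is imposed. As a consequence, equal groups of points in general position are clustered almost correctly from integer observations, even when the rank of the corruption is within logarithmic factors of the total dimension.

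**Keywords:** Subspace clustering, Shape interaction matrix, Cheeger inequality, Submodular functions, Approximation algorithms

## 1. Introduction

Trajectories of several moving bodies, images of several faces and many other high-dimensional measurements lie near a union of low-dimensional subspaces. *Subspace clustering* asks which points belong together.

For exact data from independent subspaces, one SVD suffices. If $D=U\Sigma V^\top$ is the compact SVD of the data matrix, the *shape interaction matrix* $Q=VV^\top$ vanishes between points of different subspaces (Costeira and Kanade, 1998). However, one direction shared by the subspaces, or one corrupted coordinate, can make every entry of $Q$ nonzero. We ask how much of the Costeira–Kanade theorem survives such errors when nothing is assumed about the distribution of the points.

### 1.1. Prior work on subspace clustering

Low rank representation (Liu et al., 2010) and LRSC (Vidal and Favaro, 2014) obtain $Q$, or a thresholded version of it, from a self-expressive model and pass it to a graph partitioning algorithm. Vidal and Favaro leave open whether this affinity remains correct under noise and corruption. They also ask whether the affinity and the segmentation can come from a single objective. Joint formulations have since been proposed (Li and Vidal, 2015), without approximation guarantees.

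Existing recovery theorems use incoherence, inradius or angle conditions, or random points (Liu et al., 2012; Soltanolkotabi et al., 2014; Wang and Xu, 2016; Charles et al., 2018; Liu et al., 2026). Block-diagonal plus low-rank decomposition has been analyzed when the blocks are known (Saunderson et al., 2012).

For arbitrary data, the dimension shared by the two sides of a cut is a symmetric submodular function. Given only a value oracle, balanced cuts of such functions can be approximated within $O(\sqrt{N/\log N})$ and no better (Svitkina and Fleischer, 2011). Better ratios are known for special hypergraph cut functions (Chen et al., 2023). Algorithms for matroid branch-width treat the shared dimension as a fixed parameter (Choi et al., 2026).

The closest results in form are Cheeger inequalities for the vertex expansion of graphs (Louis et al., 2013), particularly those that optimize over reweightings (Olesker-Taylor and Zanetti, 2022; Kwok et al., 2022). The small-set versions of Louis and Makarychev (2016) carry a factor roughly linear in the number of parts.

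We borrow several tools:

- The rounding combines the Poisson representation of Li and El Gamal (2018) with ideas from Gaussian rounding (Charikar et al., 2006) and exponential shifts (Miller et al., 2013).
- The alternation is online gradient descent (Zinkevich, 2003), used in the spirit of the cut-matching game (Khandekar et al., 2009).
- Removing correlations by random conditioning goes back to Montanari (2008) and Raghavendra and Tan (2012).
- For noisy data we use the log-determinant coding length of Ma et al. (2007) and the ridge affinity of Lu et al. (2012).

### 1.2. Paper contributions

Let $D\in\mathbb R^{M\times N}$, and let $Q$ be the projector onto its top $r\ge1$ right singular vectors. This is the coefficient matrix returned by LRSC with exact constraints. For a partition $\Pi$ of $[N]$, let $\mathcal C(\Pi)$ be the set of orthogonal projectors that are block diagonal with respect to $\Pi$.

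Fix a probability vector $\pi$ on the points, for example the uniform one, and measure balance by

$$b(\Pi)=\sum_{S\in\Pi}\pi(S)^2 .$$

Thus $n$ groups of equal weight give $b(\Pi)=1/n$. We consider a single objective in which the segmentation, the clean affinity $C$, the gross error $E$ and the noise $G$ are all unknown:

$$(P)\qquad \min_{\Pi,C,E,G}\ \operatorname{rank}(E)+\eta^{-4}\|G\|_F^2\quad\text{s.t.}\quad Q=C+E+G,\ \ C\in\mathcal C(\Pi),\ \ b(\Pi)\le 1/n .$$

Suppose that $P$ has a solution of value at most $k$, where $k\ge1$. For any fixed $\delta\in(0,1]$, we find in polynomial time a partition $\Pi$ with $b(\Pi)\le(1+\delta)/n$ and a decomposition $Q=C+E+G$ with $C\in\mathcal C(\Pi)$. Table 1 lists the guarantees.

**Table 1.** Guarantees proved in this paper, up to constants depending on $\delta$.

| Data | Rank of the returned $E$ | Returned $G$ | Section |
|---|---|---|---|
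| Integers bounded by $B$, no noise | $\sqrt{kr\log(2n)\log(2NB)}$ | zero | 4.1 |
| Real, noisy | $\sqrt{kr\log(2n)\log(1/\eta)}$ | spectral norm at most $\eta$ | 5.1 |
| Real, noisy | $k\log^3(N/\eta)$ | spectral norm at most $\eta$ | 5.2 |

The first two rows are multiway Cheeger inequalities for rank. In the second, a relative error $k/r$ becomes $\sqrt{(k/r)\log(2n)\log(1/\eta)}$, regardless of the number of points and of all dimensions.

The mild dependence on $n$ does not follow from recursive bisection. A shared direction reappears in every piece, so a recursion can pay for it $n$ times. We instead construct all groups at once, control the cuts formed by random unions of groups, and show that these cuts control the distance to a block-diagonal matrix.

### 1.3. Paper outline

Section 2 relates $P$ to corrupted data and recalls facts about submodular functions. Section 3 develops the algorithm for an abstract family of affinities. Section 4 treats gross errors without noise and proves the recovery result. Section 5 adds noise. Section 6 concludes.

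## 2. Background

We write $D_S$ for the columns of $D$ indexed by $S$, and $c_\delta$ for constants depending only on $\delta$. We assume $N\ge2$. Running times refer to real arithmetic, with matrix factorizations, convex projections and one-dimensional integrals treated as polynomial-time operations. The algorithms receive $k$. If it is unknown, one tries all powers of two up to $2N$.

### 2.1. The shape interaction matrix of corrupted data

Write $Q=X^\top X$ with $XX^\top=I_r$. For $S\subseteq[N]$, let $a_1,\dots,a_r$ be the eigenvalues of $X_SX_S^\top$. Since $X_{S^c}X_{S^c}^\top=I-X_SX_S^\top$, the nonzero squared singular values of $Q_{S,S^c}$ are the nonzero numbers $a_i(1-a_i)$. Hence

$$\operatorname{rank}(Q_{S,S^c})=\operatorname{rank}(X_S)+\operatorname{rank}(X_{S^c})-r. \tag{1}$$

The following lemma shows which data are covered by $P$.

**Lemma 1.** *Let $D=A+E_0+G_0$, let $r=\operatorname{rank}(A+E_0)$, and assume $\sigma_r(D)>0$. Given $\Pi$, put $q=\sum_{S\in\Pi}\operatorname{rank}(A_S)-\operatorname{rank}(A)$. Let the blocks of $C\in\mathcal C(\Pi)$ project onto the row spaces of the matrices $A_S$. Then $Q=C+E+G$ with*

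$$\operatorname{rank}(E)\le q+2\operatorname{rank}(E_0),\qquad \|G\|_F\le\sqrt2\,\|G_0\|_F/\sigma_r(D).$$

**Proof.** Projectors onto nested subspaces differ by a matrix whose rank is the codimension. The row space of $A$ has codimension $q$ in the range of $C$. The space $\{y^\top A: y^\top E_0=0\}$ has codimension at most $\operatorname{rank}(E_0)$ in the row spaces of both $A$ and $A+E_0$. So the projector $Q'$ onto the latter satisfies $\operatorname{rank}(Q'-C)\le q+2\operatorname{rank}(E_0)$.

With the top $r$ singular triplets of $D$, we have $V^\top(I-Q')=\Sigma^{-1}U^\top G_0(I-Q')$. Since $Q$ and $Q'$ have equal rank, $\|Q-Q'\|_F^2=2\|V^\top(I-Q')\|_F^2$. $\square$

Notice that $q=0$ exactly when the subspaces are independent, and that the magnitude of $E_0$ does not enter the rank bound.

Conversely, suppose $Q=C+E+G$ with $C\in\mathcal C(\Pi)$ and $\|G\|_2\le\eta<1$. Then $A=DC$ is a self-expressive dictionary, $A=AC$, whose groups have total dimension at most $r+\operatorname{rank}(E)$. It differs from $D$ by the low-rank matrix $DE$ plus a matrix of spectral norm at most $\sigma_{r+1}(D)+\eta\sigma_1(D)$.

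Building the affinity first and cutting it afterwards does not solve $P$, even if the cut is optimal.

**Proposition 1.** *Let $N=2m\ge4$, $n=2$ and $\pi$ be uniform. There is a projector $Q$ for which $P$ has value at most $1$, with the following property. If $\Pi$ minimizes the total weight between groups subject to $b(\Pi)\le1/2$, for the weights $|Q_{ij}|$ or $Q_{ij}^2$, then for every $C\in\mathcal C(\Pi)$ the matrix $Q-C$ has at least $N/4-1$ singular values of size at least $1/(4N^2)$.*

**Proof.** Let $s=1/(8m^2)$, $c=\sqrt{1-s^2}$, $J=\mathbf 1\mathbf 1^\top/m$ and

$$Q=\begin{bmatrix}c^2I&csI\\ csI&s^2I\end{bmatrix}+\begin{bmatrix}s^2J&-csJ\\-csJ&c^2J\end{bmatrix}.$$

The two terms are projectors with orthogonal ranges. The first is block diagonal for the pairs $\{i,m+i\}$, and the second has rank one.

Separating the first $m$ points from the last $m$ costs at most $2ms$, or $ms^2$ for squared weights. Separating any two of the last $m$ points costs more, namely at least $c^2/m$, or $c^4/m^2$. So an optimal $\Pi$ keeps the last $m$ points in one group.

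This group has at most $\sqrt2\,m$ points, so it misses a set $T\subseteq[m]$ with $|T|\ge m/2$. The submatrix of $Q-C$ with rows $T$ and columns $m+T$ is $cs(I-J)_{T,T}$. It has $|T|-1$ singular values equal to $cs\ge1/(4N^2)$. $\square$

For this example and $\eta=1/(8N^2)$, the last row of Table 1 gives rank $O(\log^3N)$.

### 2.2. Submodular functions

Let $H$ be a nondecreasing submodular function on $[N]$ with $H(\emptyset)=0$. Write $H(S\mid T)=H(S\cup T)-H(T)$. Its *connectivity*

$$\lambda(S)=H(S)+H(S^c)-H([N])$$

is nonnegative, symmetric and submodular. The Lovász extensions of $H$ and $\lambda$ are

$$\hat H(u)=\int_{\mathbb R}\big[H(\{i:u_i>s\})-H([N])1_{s<0}\big]ds,$$

$$\hat\lambda(u)=\int_{\mathbb R}\lambda(\{i:u_i>s\})\,ds=\hat H(u)+\hat H(-u).$$

The function $\hat\lambda$ is a seminorm. If $H$ is a matroid rank function, $\hat H(u)$ is the maximum $u$-weight of a basis (Lovász, 1983).

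Given $\Pi$, let $S_p$ be the union of a random set of groups, each included independently with probability $p$. For any submodular $f$, the polynomial $p\mapsto\mathbb E f(S_p)$ is concave, because its second derivative is a sum of expected mixed second differences. We define

$$\bar\lambda(\Pi)=\mathbb E\,\lambda(S_{1/2}).$$

## 3. Joint learning of the affinity and the segmentation

In this section we replace the single affinity by a family of affinities, obtained as the Hessians of one function. Sections 3.1 and 3.2 use the family to find a balanced partition with small $\bar\lambda$. Section 3.3 prepares the passage from $\bar\lambda$ to a block-diagonal matrix.

**Definition 1.** A *potential* for $H$ is a $C^2$ function $F:\mathbb R^N\to\mathbb R$ with bounded gradient such that:

1. $F\ge\hat H$, and $F(u+c\mathbf 1)=F(u)+cH([N])$ for all $u$ and $c$.
2. The *affinities* $W_{ij}(u)=-\partial_i\partial_jF(u)$, $i\ne j$, are nonnegative, and

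$$\sum_{i\in S,\,j\notin S}W_{ij}(u)\le\lambda(S)\qquad\text{for all }u\text{ and }S. \tag{2}$$

By the first property, the Hessian of $F$ has zero row sums, so it is the graph Laplacian of $W(u)$. Fix $L>0$ with $H(\{i\})\le L$ for all $i$. Then (2) gives $W_{ij}(u)\le L$.

We relax segmentations to the convex set

$$\mathcal Y=\{Y\succeq0:\ Y_{ii}=1,\ Y_{ij}\ge0,\ \pi^\top Y\pi\le1/n,\ \ 1-Y_{ij}\text{ satisfies the triangle inequality}\},$$

and write $\mathcal E(W,Y)=\sum_{i<j}W_{ij}(1-Y_{ij})$.

Let $b(\Pi^*)\le1/n$, which implies $n\le N$. The co-membership matrix $Y^*$ of $\Pi^*$ lies in $\mathcal Y$, and so does the identity. A random half of the groups separates two different groups with probability $1/2$. Therefore (2) gives

$$\mathcal E(W(u),Y^*)\le2\bar\lambda(\Pi^*)\qquad\text{for every }u. \tag{3}$$

### 3.1. Rounding a relaxed segmentation

Let $\beta>0$, and let $\xi\in\mathbb R^N$ be a Gaussian or bounded random vector. Take independent copies $\xi^1,\xi^2,\dots$ and, independently, the arrival times $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process. Define

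$$z_i=\max_\ell\big(\xi_i^\ell-\beta^{-1}\log\Gamma_\ell\big). \tag{4}$$

Let $\Pi$ group the points according to the maximizing index $\ell$. Put $f_i=e^{\beta\xi_i}/\mathbb Ee^{\beta\xi_i}$.

**Lemma 2.** *Points $i$ and $j$ share a group with probability at most $\mathbb E\min(f_i,f_j)$. The arrival time selected by $i$ has mean $\mathbb Ef_i^2$. Moreover,*

$$\mathbb E\,\bar\lambda(\Pi)\le\beta\,\mathbb E\,\hat\lambda(z). \tag{5}$$

**Proof.** Point $i$ selects the index that minimizes $\Gamma_\ell/f_i(\xi^\ell)$. By the mapping theorem, these ratios form a unit-rate Poisson process whose marks have density $f_i$ with respect to the law of $\xi$. So the minimum is almost surely attained once, is a standard exponential variable, and is independent of the selected mark, which has density $f_i$.

It follows that $z_i$ is integrable and that the selected arrival time has mean $\mathbb Ef_i^2$. Two variables with densities $f_i$ and $f_j$ coincide with probability at most $\mathbb E\min(f_i,f_j)$, which proves the first claim.

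For (5), color each arrival red with probability $p$ and blue otherwise. Given $\Pi$, the union of the red groups is distributed as $S_p$. The two colors form independent processes of rates $p$ and $1-p$. Thus this union has the law of

$$\Big\{i:\ z_i-z_i'>\beta^{-1}\log\tfrac{1-p}{p}\Big\},$$

where $z'$ is an independent copy of $z$. Changing variables from the threshold to $p$ gives

$$\mathbb E\,\hat\lambda(z-z')=\int_0^1\frac{\mathbb E\,\lambda(S_p)}{\beta p(1-p)}\,dp .$$

By concavity, $\mathbb E\lambda(S_p)\ge2\min(p,1-p)\,\mathbb E\bar\lambda(\Pi)$, so the right side is at least $2\mathbb E\bar\lambda(\Pi)/\beta$. The left side is at most $2\mathbb E\hat\lambda(z)$, because $\hat\lambda$ is a seminorm. $\square$

Write $z^Y$ for the vector (4) with $\xi\sim\mathcal N(0,Y)$. The next lemma is the key estimate. Although the affinity in it depends on the Gaussian variables, no factor depending on $N$ or $\beta$ is lost.

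**Lemma 3.** *Let $Y\in\mathcal Y$ and $t>0$. Draw $\theta$ uniformly from $[0,1]$, put $Y_\theta=(1-\theta)\mathbf 1\mathbf 1^\top+\theta Y$, and let $u=\pm tz^{Y_\theta}$ with a uniform random sign. Then*

$$\mathbb E\,\hat\lambda(z^Y)\le\frac{2F(0)}t+2t\,\mathbb E\,\mathcal E(W(u),Y). \tag{6}$$

**Proof.** See Appendix A. $\square$

### 3.2. Alternating updates

Start from $Y_1=I$. For $s=1,\dots,T$, with $T=N^4$, draw a vector $u_s$ by a rule that depends on $Y_s$, and set

$$Y_{s+1}=\operatorname{Proj}_{\mathcal Y}\big(Y_s+\mu W(u_s)\big),\qquad\mu=\frac1{LN^2}. \tag{7}$$

Here matrices are treated as Euclidean vectors indexed by the pairs $i<j$. Thus the current segmentation chooses the next affinity, and that affinity updates the segmentation.

**Lemma 4.** *Suppose $b(\Pi^*)\le1/n$ and $\kappa\ge\max\{\bar\lambda(\Pi^*),L\}$. For any choice of the vectors $u_s$,*

$$\frac1T\sum_{s=1}^T\mathcal E(W(u_s),Y_s)\le3\kappa .$$

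**Proof.** Projection does not increase the distance to $Y^*$, and $\|W(u_s)\|\le NL$. Hence

$$\|Y_{s+1}-Y^*\|^2\le\|Y_s-Y^*\|^2-2\mu\big[\mathcal E(W(u_s),Y_s)-\mathcal E(W(u_s),Y^*)\big]+\mu^2N^2L^2 .$$

Sum over $s$, and use $\|Y_1-Y^*\|\le N$ and (3). The average is at most $2\kappa+N^2/(2\mu T)+\mu N^2L^2/2=2\kappa+L$. $\square$

**Theorem 1.** *Under the assumptions of Lemma 4, let $\Delta>0$ satisfy $F(0)\le\Delta$. Run (7) with the rule of Lemma 3, using $t=\sqrt{\Delta/\kappa}$ and $\beta=2\sqrt{\log(2n/\delta)}$. Choose $s\in[T]$ uniformly and round with $\xi\sim\mathcal N(0,Y_s)$. The resulting partition satisfies*

$$\mathbb E\,b(\Pi)\le\frac{1+\delta/2}n,\qquad\mathbb E\,\bar\lambda(\Pi)\le16\sqrt{\Delta\kappa\log(2n/\delta)} .$$

**Proof.** Lemmas 2–4 give $\mathbb E\bar\lambda(\Pi)\le\beta(2\Delta/t+6t\kappa)=8\beta\sqrt{\Delta\kappa}$.

Given $Y=Y_s$, points $i$ and $j$ share a group with probability at most

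$$\mathbb E\sqrt{f_if_j}=e^{-\beta^2(1-Y_{ij})/4}\le Y_{ij}+e^{-\beta^2/4}.$$

The last step uses convexity on $0\le Y_{ij}\le1$. Summing with weights $\pi_i\pi_j$ gives $\mathbb Eb(\Pi)\le1/n+\delta/(2n)$. $\square$

Notice that $\mathbb Ef_i^2=e^{\beta^2}=(2n/\delta)^4$. By Lemma 2 and Markov's inequality, all the Poisson processes can therefore be stopped at a polynomially bounded time, while changing the run with probability at most $\delta/16$.

### 3.3. From random cuts to many blocks

A small value of $\bar\lambda(\Pi)$ does not make the groups nearly independent. If $n$ otherwise independent subspaces share one line, every union of groups has connectivity at most one, yet the dimensions add up to $r+n-1$. We remove such shared components by conditioning.

Give each group an independent uniform label in $\{1,2,3,4\}$. Let $U_a$ be the union of the groups with label $a$, and let $U=U_1\cup U_2$. For a group $S$, put $T_S=U_3$ if $S\subseteq U$, and $T_S=U_1$ otherwise. Define

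$$\begin{aligned}H_0&=H([N]), & H_1&=H(U)+H(U^c),\\ H_2&=H(U\mid U_3)+H(U^c\mid U_1), & H_3&=\sum_{S\in\Pi}H(S\mid T_S).\end{aligned}$$

By submodularity, each of the three terms in

$$Z=(H_1-H_0)+(H_1-H_2)+(H_3-H_2) \tag{8}$$

is nonnegative.

**Lemma 5.** *For every partition $\Pi$, $\mathbb EZ\le7\bar\lambda(\Pi)$.*

**Proof.** Write $\bar\lambda=\bar\lambda(\Pi)$. We have $H_1-H_0=\lambda(U)$, whose mean is $\bar\lambda$. Also $H(U\mid U_3)\ge H(U\mid U^c)=H(U)-\lambda(U)$, and likewise for $U^c$. So $H_1-H_2\le2\lambda(U)$ and $H_2\ge H_0-\lambda(U)$.

The function $g(p)=\mathbb EH(S_p)-pH_0$ is concave, with $g(0)=g(1)=0$ and $g(1/2)=\bar\lambda/2$. Each $T_S$ contains every other group independently with probability $1/4$. Therefore

$$\mathbb EH_3-H_0=g'(1/4)\le4g(1/4)\le6g(1/2)=3\bar\lambda .$$

The three terms of (8) thus have means at most $\bar\lambda$, $2\bar\lambda$ and $4\bar\lambda$. $\square$

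Below, $Z$ will bound a computable error rank $k'$, and we pass from expectations to guarantees as follows. If $\mathbb Eb(\Pi)\le(1+\delta/2)/n$, Markov's inequality gives $b(\Pi)\le(1+\delta)/n$ with probability at least $\delta/4$. Also $k'\le(8/\delta)\mathbb Ek'$ except with probability $\delta/8$. Allowing for the stopping above, both hold with probability at least $\delta/16$. We repeat $O(1/\delta)$ times and keep the balanced output with the smallest $k'$.

## 4. Low rank subspace clustering with gross errors

In this section there is no noise and $r=\operatorname{rank}(D)$. The affinities are the LRSC solutions of reweighted data. Section 4.1 treats arbitrary integer data, and Section 4.2 deduces recovery of the true groups.

### 4.1. Arbitrary integer data

**Theorem 2.** *Let $D$ have integer entries of absolute value at most $B$. Suppose that $\operatorname{rank}(Q-C^*)\le k$ for some $C^*\in\mathcal C(\Pi^*)$, where $b(\Pi^*)\le1/n$ and $k\ge1$. For fixed $\delta\in(0,1]$, a randomized algorithm running in time polynomial in $M$, $N$ and $\log B$ finds, with probability at least $0.99$, a partition $\Pi$ and $C\in\mathcal C(\Pi)$ such that*

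$$b(\Pi)\le\frac{1+\delta}n,\qquad\operatorname{rank}(Q-C)\le c_\delta\sqrt{kr\log(2n)\log(2NB)} .$$

**Proof.** Let $H(S)=\operatorname{rank}(D_S)$ and $L=1$. By (1), $\lambda(S)=\operatorname{rank}(Q_{S,S^c})$. This is at most $k$ when $S$ is a union of groups of $\Pi^*$, so we may take $\kappa=k$.

*A potential.* Let $D_0$ consist of $r$ independent rows of $D$, and put

$$F(u)=\log\det\big(D_0\operatorname{diag}(e^{u})D_0^\top\big)=\log\sum_{|J|=r}\det\big((D_0)_J\big)^2e^{\sum_{i\in J}u_i}.$$

The second expression is the Cauchy–Binet formula. Every nonzero squared minor is at least one, so $F\ge\hat H$. Clearly $F(u+c\mathbf 1)=F(u)+cr$. Hadamard's inequality gives $F(0)\le\Delta:=2r\log(2NB)$.

Let $Q^u$ be the shape interaction matrix of the reweighted data $D\operatorname{diag}(e^{u/2})$. Differentiation gives $\partial_iF=Q^u_{ii}\in[0,1]$ and

$$W_{ij}(u)=(Q^u_{ij})^2 .$$

Reweighting changes no ranks. By (1), $Q^u_{S,S^c}$ has rank $\lambda(S)$, and its spectral norm is at most one. This proves (2).

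Theorem 1 now gives a partition with $\mathbb E\bar\lambda(\Pi)\le c_\delta\sqrt{kr\log(2n)\log(2NB)}$.

*A block-diagonal projector.* Let $\mathcal V_0$ be the row space of $D$. For disjoint sets $S$ and $T$, let $\mathcal V(S\mid T)$ consist of the restrictions to $S$ of the vectors in $\mathcal V_0$ that vanish on $T$. Its dimension is $H(S\mid T)$. With the labels of Section 3.3, define

$$\mathcal V_1=\mathcal V(U\mid\emptyset)\oplus\mathcal V(U^c\mid\emptyset),\quad\mathcal V_2=\mathcal V(U\mid U_3)\oplus\mathcal V(U^c\mid U_1),\quad\mathcal V_3=\bigoplus_{S\in\Pi}\mathcal V(S\mid T_S).$$

Then $\mathcal V_0\subseteq\mathcal V_1\supseteq\mathcal V_2\subseteq\mathcal V_3$ and $\dim\mathcal V_a=H_a$. The projector $C$ onto $\mathcal V_3$ lies in $\mathcal C(\Pi)$ and satisfies $\operatorname{rank}(Q-C)\le Z$. Lemma 5 and repetition complete the proof. $\square$

### 4.2. Points in general position

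**Theorem 3.** *Let $D=A+E_0$ have integer entries of absolute value at most $B$. Suppose that the columns of $A$ form $n$ groups of $m\ge2d$ points. Each group spans a $d$-dimensional subspace, and any $d$ of its points are independent. The matrix $E_0$ is arbitrary. Let*

$$k\ge\max\{1,\ nd-\operatorname{rank}(A)+2\operatorname{rank}(E_0)\}.$$

*With probability at least $0.99$, the algorithm of Theorem 2 with uniform $\pi$ misclassifies a fraction of the points that is at most*

$$\delta+c_\delta\sqrt{\frac k{nd}\log(2n)\log(2NB)} .$$

**Proof.** We may assume $k\le nd$, since otherwise the bound is trivial. Then $r\le2nd$. Lemma 1 provides $C^*$, so Theorem 2 applies. Let $\Pi,C$ be its output and put $k'=\operatorname{rank}(Q-C)$.

Let $R$ be a union of groups of $\Pi$ that contains $p_l$ points of the $l$th true group. Since $C_{R,R^c}=0$, equation (1) and general position give

$$k+k'\ge\operatorname{rank}(C^*_{R,R^c})=\sum_l\min(p_l,m-p_l,d)\ge\frac{2d}{m^2}\sum_lp_l(m-p_l).$$

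Let $s$ be the number of ordered pairs that share a true group but are separated by $\Pi$. For a random half $R$ of the groups, the last sum has mean $s/4$. Hence $s\le2(k+k')m^2/d$.

Counting equal indices, $\Pi$ joins at most $(1+\delta)nm^2$ ordered pairs, of which $nm^2-s$ are correct. The two partitions therefore disagree on at most $\gamma nm^2$ ordered pairs, where

$$\gamma=\delta+\frac{4(k+k')}{nd}.$$

In each true group, choose the point with the fewest disagreements, say $e_l$. Then $\sum_le_l\le\gamma N$, and the output group of this point differs from the true group in exactly $e_l$ points. True groups with $e_l<m$ receive distinct output groups, since two true groups differ in $2m$ points. Each remaining true group has $m\le e_l$ points. This matching misclassifies at most $\gamma N$ points. $\square$

Notice that $2d$ points per subspace suffice, and that the subspaces may intersect or meet at arbitrarily small angles. When $B$ is polynomial in $N$, the error may have rank of order $nd/(\log(2n)\log N)$. For large $n$, this is far more than the dimension of any one subspace.

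## 5. Low rank subspace clustering with gross errors and noise

We now treat $P$ for arbitrary real data. Unbounded weights would amplify the noise, so we use weights in $(0,1)$ and a ridge affinity. Sections 5.1 and 5.2 prove the two bounds in the following theorem. The algorithm runs both procedures and keeps the better output.

**Theorem 4.** *Let $Q$ be any orthogonal projector of rank $r$, let $0<\eta\le1/2$, and suppose that $P$ has a solution of value at most $k$, where $k\ge1$. For fixed $\delta\in(0,1]$, a randomized algorithm running in time polynomial in $N$ and $\log(1/\eta)$ finds, with probability at least $0.99$, a partition with $b(\Pi)\le(1+\delta)/n$ and a decomposition $Q=C+E+G$ such that $C\in\mathcal C(\Pi)$, $\|G\|_2\le\eta$ and*

$$\operatorname{rank}(E)\le c_\delta\min\Big\{\sqrt{kr\log(2n)\log(1/\eta)},\ \ k\log^3(N/\eta)\Big\}.$$

Put $\omega=\eta^{-4}$, $L=\log(1+\omega)$ and

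$$H(S)=\log\det(I+\omega Q_{S,S}).$$

This function is nondecreasing and submodular, with $H([N])=rL$ and $H(\{i\})\le L$. In the notation of Section 2.1,

$$\lambda(S)=\sum_i\log\Big(1+\frac{\omega^2}{1+\omega}a_i(1-a_i)\Big)\le\sum_i\log\big(1+\omega\sigma_i(Q_{S,S^c})^2\big).$$

Let $(\Pi^*,C^*,E^*,G^*)$ be the assumed solution, and let $S$ be a union of its groups. Then $Q_{S,S^c}=(E^*+G^*)_{S,S^c}$. The largest $\operatorname{rank}(E^*)$ terms are at most $L$ each. By the Eckart–Young theorem, the others sum to at most $\omega\|G^*\|_F^2$. We may therefore take $\kappa=kL$.

For $w\in[0,1]^N$, let $\Phi(w)=\log\det(I+\omega X\operatorname{diag}(w)X^\top)$. With $\psi(x)=1/(1+e^{-x})$ applied entrywise, define

$$F(u)=\int_{\mathbb R}\big[\Phi(\psi(u-s\mathbf 1))-rL\,1_{s<0}\big]ds. \tag{9}$$

**Lemma 6.** *The function (9) is a potential for $H$. Moreover, $F(0)=rL^2/2$ and $W_{ij}(u)\le\omega e^{-|u_i-u_j|/2}$.*

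**Lemma 7.** *Given $\Pi$ and the labels of Section 3.3, one can compute $C\in\mathcal C(\Pi)$ such that $Q-C$ has at most $cZ/L$ singular values larger than $\eta$, where $c$ is an absolute constant.*

Both lemmas are proved in Appendix B. In each procedure below, we obtain $E$ by keeping the singular values of $Q-C$ that exceed $\eta$. Lemmas 5 and 7 then give

$$\mathbb E\operatorname{rank}(E)\le7c\,\mathbb E\bar\lambda(\Pi)/L. \tag{10}$$

### 5.1. A bound independent of the number of points

Apply Theorem 1 with $\Delta=rL^2/2$ and $\kappa=kL$. By (10),

$$\mathbb E\operatorname{rank}(E)\le c_\delta\sqrt{krL\log(2n)} .$$

Since $L=O(\log(1/\eta))$, repetition proves the first bound of Theorem 4.

### 5.2. A bound linear in the rank of the error

We keep the iteration (7) and change the distribution of $\xi$. Given $Y\in\mathcal Y$, put $d_{ij}=1-Y_{ij}$. Let $\xi_i=-d_{iv}$ for one uniformly random $v\in[N]$, and take $\beta=(10/\delta)\log(4N^2/\delta)$.

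*Balance.* We have $f_i\le Ne^{-\beta d_{iv}}$. In particular $\mathbb Ef_i^2\le N$, so the Poisson processes can be stopped as before. By the triangle inequality and Lemma 2, points $i$ and $j$ share a group with probability at most

$$\min\{1,Ne^{-\beta d_{ij}/2}\}\le(1+\delta/4)Y_{ij}+\frac\delta{4N}.$$

Indeed, the first term on the right is at least one if $d_{ij}\le\delta/5$, and the second term suffices otherwise. Since $n\le N$, it follows that $\mathbb Eb(\Pi)\le(1+\delta/2)/n$.

*Connectivity.* The vector (4) now satisfies $|z_i-z_j|\le d_{ij}\le1$. Let $t=NL$. Taylor's formula gives

$$t\hat\lambda(z)\le F(tz)+F(-tz)=rL^2+\int_{-t}^t(t-|\theta|)\sum_{i<j}W_{ij}(\theta z)(z_i-z_j)^2d\theta .$$

Divide by $t$ and put $\Lambda=2\log(tN^2\omega)$. By Lemma 6, terms with $|\theta(z_i-z_j)|>\Lambda$ have $W_{ij}(\theta z)\le1/(tN^2)$, so together they contribute at most one. In all other terms, $(z_i-z_j)^2\le d_{ij}\min(1,\Lambda/|\theta|)$. Thus

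$$\hat\lambda(z)\le L+1+\int_{-t}^t\min(1,\Lambda/|\theta|)\,\mathcal E(W(\theta z),Y)\,d\theta. \tag{11}$$

The weight in this integral has total mass at most $2\Lambda(1+\log t)$. In (7), take $u_s=\theta z$, where $z$ is drawn from $Y_s$ and $\theta$ is drawn independently with density proportional to this weight. Round a uniformly chosen iterate. Equation (11) and Lemmas 2 and 4 give

$$\mathbb E\bar\lambda(\Pi)\le\beta\big[L+1+6\Lambda(1+\log t)kL\big]\le c_\delta\,kL\log^3(N/\eta).$$

Equation (10) and repetition prove the second bound of Theorem 4. $\square$

## 6. Discussion and conclusion

A single shape interaction matrix can point to the wrong segmentation after a corruption of rank one. The family of all its reweightings contains enough information to segment data into any number of subspaces, and a simple alternation finds the reweightings that matter. This answers the two questions of Vidal and Favaro (2014) for gross errors of low rank.

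The results have definite limits:

- A constant fraction of scattered entrywise errors generally has high rank and is not covered.
- Noise is measured in $Q$, and hence relative to $\sigma_r(D)$.
- The guarantees relax the balance by $1+\delta$, and Theorem 4 bounds the returned noise in spectral norm. They do not approximate the value of $P$ under its exact constraints.
- The algorithms use semidefinite projections, and we have not tested them experimentally.

Finally, we prove no matching lower bound. We do not know whether Theorem 2 holds for arbitrary real data with $\log N$ in place of $\log(2NB)$.

## Appendix A. Gaussian interpolation

We use the following standard formula (Vershynin, 2018, Section 7.2). Let $g$ be $C^2$ with bounded second derivatives, and let $\xi_\theta\sim\mathcal N(0,(1-\theta)K_0+\theta K_1)$. Then

$$\mathbb Eg(\xi_1)-\mathbb Eg(\xi_0)=\frac12\int_0^1\sum_{p,q}(K_1-K_0)_{pq}\,\mathbb E\,\partial_p\partial_qg(\xi_\theta)\,d\theta. \tag{A.1}$$

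**Proof of Lemma 3.** Condition on the arrival times, and replace (4) by the smooth maximum

$$z_i^{(m)}=\frac1m\log\sum_{\ell\le m}\exp\big(m(\xi_i^\ell-\beta^{-1}\log\Gamma_\ell)\big).$$

The derivatives $p_{i\ell}=\partial z_i^{(m)}/\partial\xi_i^\ell$ form a probability vector for each $i$. The function $g=F(tz^{(m)})+F(-tz^{(m)})$ has bounded second derivatives. Apply (A.1) to $g$, moving the covariance of each $\xi^\ell$ from $\mathbf 1\mathbf 1^\top$ to $Y$.

At $\theta=0$ the vector $z^{(m)}$ is a multiple of $\mathbf 1$, so $g=2F(0)$. The variances do not change, and different indices $\ell$ remain independent. Hence only the derivatives

$$\frac{\partial^2g}{\partial\xi_i^\ell\,\partial\xi_j^\ell}=-t^2\big[W_{ij}(tz^{(m)})+W_{ij}(-tz^{(m)})\big]p_{i\ell}p_{j\ell},\qquad i\ne j,$$

appear, each multiplied by $Y_{ij}-1\le0$. Since $\sum_\ell p_{i\ell}p_{j\ell}\le1$,

$$\mathbb E_Yg\le2F(0)+t^2\int_0^1\mathbb E_{Y_\theta}\big[\mathcal E(W(tz^{(m)}),Y)+\mathcal E(W(-tz^{(m)}),Y)\big]d\theta .$$

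Average over the arrival times and let $m\to\infty$. Almost surely $z^{(m)}\to z$, and $z_i^{(m)}$ lies between the integrable variables $\xi_i^1-\beta^{-1}\log\Gamma_1$ and $z_i+1$. The function $F$ is Lipschitz, and $W$ is bounded and continuous, so dominated convergence applies.

Finally, $F(tz)+F(-tz)\ge\hat H(tz)+\hat H(-tz)=t\hat\lambda(z)$. Dividing by $t$ gives (6). $\square$

## Appendix B. Proofs for noisy data

**Proof of Lemma 6.** For positive weights $w$, put

$$Q_w=\operatorname{diag}(w)^{1/2}Q\operatorname{diag}(w)^{1/2},\qquad R=(I+\omega Q_w)^{-1},\qquad K=I-R .$$

Thus $K$ is the ridge self-expression matrix of the reweighted data. We have $0\preceq K\preceq I$, $K_{ii}\le\omega w_i$ and

$$\frac{\partial\Phi}{\partial\log w_i}=K_{ii},\qquad\frac{\partial^2\Phi}{\partial\log w_i\,\partial\log w_j}=K_{ii}1_{i=j}-K_{ij}^2 .$$

Along $w=\psi(u-s\mathbf 1)$, we have $\partial\log w_i/\partial u_i=1-w_i$. The first and second derivatives of the integrand of (9) that involve $u_i$ are bounded by a constant times $\omega w_i(1-w_i)$, which is integrable. We may therefore differentiate under the integral, and obtain a bounded gradient and

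$$W_{ij}(u)=\int_{\mathbb R}K_{ij}^2(1-w_i)(1-w_j)\,ds\ge0. \tag{B.1}$$

The translation identity follows by shifting $s$.

*The bound $F\ge\hat H$.* Let $\tau$ have distribution function $\psi$. Then $\psi(u-s\mathbf 1)$ is the expected indicator vector of $\{i:u_i>s+\tau\}$. The function $\Phi$ is concave and agrees with $H$ on indicator vectors. Since $\mathbb E\tau=0$, Jensen's inequality gives $F(u)\ge\mathbb E\hat H(u-\tau\mathbf 1)=\hat H(u)$.

*The cut bound (2).* Put $\lambda_w(S)=\Phi(w1_S)+\Phi(w1_{S^c})-\Phi(w)$. For $i\in S$, block inversion and $R\preceq I$ give

$$\frac{\partial\lambda_w(S)}{\partial\log w_i}=R_{ii}-\big[((R^{-1})_{S,S})^{-1}\big]_{ii}=\big[R_{S,S^c}(R_{S^c,S^c})^{-1}R_{S^c,S}\big]_{ii}\ge\sum_{j\notin S}K_{ij}^2 .$$

The symmetric inequality holds for $i\notin S$. As $s$ decreases from $+\infty$ to $-\infty$, the quantity $\lambda_w(S)$ goes from $0$ to $\lambda(S)$. Therefore

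$$\lambda(S)\ge\int_{\mathbb R}\sum_{i\in S,\,j\notin S}K_{ij}^2\big[(1-w_i)+(1-w_j)\big]ds\ge\sum_{i\in S,\,j\notin S}W_{ij}(u).$$

*The value at zero.* We have

$$\Phi(\psi(-s)\mathbf 1)=r\log\frac{e^s+e^L}{e^s+1}=r\int_0^L\psi(a-s)\,da .$$

Since $\int_{\mathbb R}[\psi(a-s)-1_{s<0}]ds=a$, it follows that $F(0)=rL^2/2$.

*Decay.* Let $x=u_i-u_j\ge0$. Using $K_{ij}^2\le K_{ii}K_{jj}\le\omega w_j$ in (B.1),

$$W_{ij}(u)\le\omega\int_{\mathbb R}\psi(-s)\psi(s-x)\,ds=\frac{\omega x}{e^x-1}\le\omega e^{-x/2},$$

where the fraction is read as $\omega$ at $x=0$. $\square$

**Proof of Lemma 7.** Let $\Sigma_0=I+\omega Q$. For disjoint sets $S$ and $T$, define the Schur complement

$$\Sigma(S\mid T)=(\Sigma_0)_{S,S}-(\Sigma_0)_{S,T}\big((\Sigma_0)_{T,T}\big)^{-1}(\Sigma_0)_{T,S}.$$

Its log-determinant is $H(S\mid T)$. Put

$$\Sigma_1=\Sigma(U\mid\emptyset)\oplus\Sigma(U^c\mid\emptyset),\quad\Sigma_2=\Sigma(U\mid U_3)\oplus\Sigma(U^c\mid U_1),\quad\Sigma_3=\bigoplus_{S\in\Pi}\Sigma(S\mid T_S).$$

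Then $\log\det\Sigma_a=H_a$.

*Comparison of $\Sigma_0$ and $\Sigma_3$.* Let $\rho=\eta^{-1/3}\ge2^{1/3}$. The matrix $\Sigma_1$ is a block-diagonal part of $\Sigma_0$, so $\operatorname{trace}(\Sigma_1^{-1}\Sigma_0)=N$. The eigenvalues $\nu_i$ of $\Sigma_1^{-1}\Sigma_0$ therefore satisfy

$$\sum_i(\nu_i-1-\log\nu_i)=H_1-H_0 .$$

All terms are nonnegative. A term with $\nu_i\notin[1/\rho,\rho]$ is at least an absolute constant times $\log\rho$, and $\log\rho$ is comparable to $L$. So there are $O((H_1-H_0)/L)$ such eigenvalues.

The same argument applies to $\Sigma_3^{-1}\Sigma_2$, with $H_3-H_2$ in place of $H_1-H_0$. Since $\Sigma_2\preceq\Sigma_1$, the matrix $\Sigma_1^{-1}\Sigma_2$ has at most $(H_1-H_2)/\log\rho$ eigenvalues outside $[1/\rho,\rho]$. Let $k_0=O(Z/L)$ be the sum of the three counts.

The number of positive eigenvalues of a symmetric matrix is subadditive, and

$$\Sigma_3-\rho^3\Sigma_0=(\Sigma_3-\rho\Sigma_2)+\rho(\Sigma_2-\rho\Sigma_1)+\rho^2(\Sigma_1-\rho\Sigma_0).$$

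Hence $\Sigma_3-\eta^{-1}\Sigma_0$ has at most $k_0$ positive eigenvalues. By symmetry, so does $\Sigma_0-\eta^{-1}\Sigma_3$.

*The projector.* Let $C\in\mathcal C(\Pi)$ be the spectral projector of $\Sigma_3$ for the eigenvalues that are at least $\eta^{-3}$. On a subspace of codimension at most $k_0$ in $\ker Q$,

$$\eta^{-3}\|Cx\|^2\le x^\top\Sigma_3x\le\eta^{-1}\|x\|^2 .$$

So $(I-Q)C(I-Q)$ has at most $k_0$ eigenvalues above $\eta^2$. On a subspace of codimension at most $k_0$ in the range of $Q$,

$$x^\top\Sigma_3x\ge\eta(1+\omega)\|x\|^2\ge\eta^{-3}\|x\|^2 .$$

So $\operatorname{rank}(C)\ge r-k_0$.

Finally,

$$(Q-C)^2=(I-Q)C(I-Q)+Q(I-C)Q,$$

and the two terms act on orthogonal subspaces. They have the same eigenvalues in $(0,1)$, namely the squared sines of the nontrivial principal angles between the ranges of $Q$ and $C$. Comparing traces, the multiplicity of the eigenvalue $1$ in the second term exceeds that in the first by $r-\operatorname{rank}(C)\le k_0$. Thus $Q-C$ has at most $3k_0$ singular values above $\eta$. $\square$

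## References

- Charikar, M., Makarychev, K., Makarychev, Y., 2006. Near-optimal algorithms for unique games. In: STOC.
- Charles, Z., Jalali, A., Willett, R., 2018. Sparse subspace clustering with missing and corrupted data. arXiv:1707.02461.
- Chen, A., Orecchia, L., Tani, E., 2023. Submodular hypergraph partitioning: metric relaxations and fast algorithms via an improved cut-matching game. arXiv:2301.08920.
- Choi, M., Korhonen, T., Oum, S., 2026. Branch-width of represented matroids in matrix multiplication time. arXiv:2605.14428.
- Costeira, J., Kanade, T., 1998. A multibody factorization method for independently moving objects. *International Journal of Computer Vision* 29.
- Khandekar, R., Rao, S., Vazirani, U., 2009. Graph partitioning using single commodity flows. *Journal of the ACM* 56.
- Kwok, T.C., Lau, L.C., Tung, K.C., 2022. Cheeger inequalities for vertex expansion and reweighted eigenvalues. In: FOCS.
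- Li, C.-G., Vidal, R., 2015. Structured sparse subspace clustering: a unified optimization framework. In: CVPR.
- Li, C.T., El Gamal, A., 2018. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory* 64.
- Liu, G., Lin, Z., Yu, Y., 2010. Robust subspace segmentation by low-rank representation. In: ICML.
- Liu, G., Xu, H., Yan, S., 2012. Exact subspace segmentation and outlier detection by low-rank representation. In: AISTATS.
- Liu, H., Wang, P., Balzano, L., 2026. A concentration inequality for the covariance matrix of an arbitrary subset of random vectors. arXiv:2606.24766.
- Louis, A., Makarychev, Y., 2016. Approximation algorithms for hypergraph small-set expansion and small-set vertex expansion. *Theory of Computing* 12.
- Louis, A., Raghavendra, P., Vempala, S., 2013. The complexity of approximating vertex expansion. In: FOCS.
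- Lovász, L., 1983. Submodular functions and convexity. In: *Mathematical Programming: The State of the Art*. Springer.
- Lu, C.-Y., Min, H., Zhao, Z.-Q., Zhu, L., Huang, D.-S., Yan, S., 2012. Robust and efficient subspace segmentation via least squares regression. In: ECCV.
- Ma, Y., Derksen, H., Hong, W., Wright, J., 2007. Segmentation of multivariate mixed data via lossy data coding and compression. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 29.
- Miller, G.L., Peng, R., Xu, S.C., 2013. Parallel graph decompositions using random shifts. In: SPAA.
- Montanari, A., 2008. Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.
- Olesker-Taylor, S., Zanetti, L., 2022. Geometric bounds on the fastest mixing Markov chain. In: ITCS.
- Raghavendra, P., Tan, N., 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In: SODA.
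- Saunderson, J., Chandrasekaran, V., Parrilo, P.A., Willsky, A.S., 2012. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM Journal on Matrix Analysis and Applications* 33.
- Soltanolkotabi, M., Elhamifar, E., Candès, E.J., 2014. Robust subspace clustering. *Annals of Statistics* 42.
- Svitkina, Z., Fleischer, L., 2011. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing* 40.
- Vershynin, R., 2018. *High-Dimensional Probability*. Cambridge University Press.
- Vidal, R., Favaro, P., 2014. Low rank subspace clustering (LRSC). *Pattern Recognition Letters* 43.
- Wang, Y.-X., Xu, H., 2016. Noisy sparse subspace clustering. *Journal of Machine Learning Research* 17.
- Zinkevich, M., 2003. Online convex programming and generalized infinitesimal gradient ascent. In: ICML.
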